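\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\alcio}{\mathcal{ALCIO}}
\newcommand{\alcqo}{\mathcal{ALCQO}}
\newcommand{\elb}{\mathcal{EL}^{\bot}}
\newcommand{\alcmin}{\alc{+}\T_{\mathsf{min}}}
\newcommand{\alcplus}{\alc{+}\T^{+}_{\mathsf{min}}}
\newcommand{\elmin}{\elb{+}\T_{\mathsf{min}}}
\newcommand{\nexp}{\mathsf{NExp}}
\newcommand{\nexpnp}{\mathsf{NExp^{NP}}}
\newcommand{\pnexp}{\mathsf{P^{NExp}}}
\newcommand{\npnexp}{\mathsf{NP^{NExp}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tbox}{\mathcal{T}}
\newcommand{\abox}{\mathcal{A}}
\newcommand{\LT}{\mathcal{L}_{\T}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Ab}{\mathsf{Ab}}
\newcommand{\Fo}{\mathsf{Forced}}
\newcommand{\cp}{\mathsf{copy}}
\newcommand{\inc}{\mathsf{inc}}
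\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Node}{\mathsf{Node}}
\newcommand{\Filler}{\mathsf{Filler}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{On the Complexity of the Non-Monotonic Description Logics\\ $\alcmin$ and $\elmin$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-monotonic description logic $\alcmin$ adds one typicality operator to $\alc$ and minimizes the atypical instances of a given set of concepts. Concept satisfiability is known to be $\nexpnp$-complete once nominals or a second typicality operator are added, but the complexity of the logic itself was left open. We show that hardness needs neither addition, and does not need negation or disjunction either. With general TBoxes, concept satisfiability is $\nexpnp$-complete, and subsumption and instance checking are co-$\nexpnp$-complete, both in $\alcmin$ and in its fragment $\elmin$. We also show that the three tasks are $\pnexp$-complete if the number of minimized concepts is at most logarithmic in the size of the input. Under the standard semantics, which admits finite domains, this lower bound holds already in $\elmin$ with a single minimized concept.
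\end{abstract}

\section{Introduction.}

A classical Description Logic (DL) knowledge base can say that all members of a class have some property, but it cannot say that they normally do. Several ways of adding such statements have been studied, among them defaults \cite{BH95}, circumscription \cite{BLW09} and typicality operators \cite{GGOP13}.

The logic $\alcmin$ of Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP13} belongs to the last group. Its interpretations carry a preference order, and $\T(A)$ denotes the most preferred instances of $A$. Conclusions are drawn from the models in which atypicality, with respect to a chosen set $\LT$ of concepts, is minimal. In \cite{GGOP13}, entailment is shown to be in co-$\nexpnp$, and a matching lower bound is obtained for the extension with nominals. Fern\'andez Gil \cite{FG14} introduced the logic $\alcplus$, which has several typicality operators. He proved that concept satisfiability is $\nexpnp$-complete without nominals as soon as there are two operators, and asked whether the upper bound can be lowered when there is only one. The same gap exists for the lightweight fragment $\elmin$, where entailment was shown to be $\mathsf{ExpTime}$-hard in \cite{GGOP11}. We know of no earlier lower bound beyond $\mathsf{ExpTime}$ for either $\alcmin$ or $\elmin$.

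More is known about circumscription. Bonatti, Lutz and Wolter \cite{BLW09} proved that satisfiability for concept-circumscribed $\alc$ knowledge bases is $\nexpnp$-complete, and that it becomes $\npnexp$-complete under a constant bound on the number of minimized and fixed predicates. Lutz, Mani\`ere and Nolte \cite{LMN23} proved co-$\nexpnp$-hardness of atomic queries for circumscribed $\mathcal{EL}$. These results do not settle the questions above, because the translations from circumscription in \cite{GGOP13,FG14} must keep a part of the domain fixed during minimization. This is what the nominals and the second operator are used for.

In this paper we close both gaps. We prove that concept satisfiability is $\nexpnp$-hard in $\elmin$, with one operator and an empty ABox. Hence the completeness theorem of \cite{FG14} holds for every number of operators, and for $\elb$ in place of $\alc$. We then consider the number of minimized concepts, which does affect the complexity bounds. Reasoning is in $\pnexp$ when this number is at most logarithmic, and it is $\pnexp$-hard in $\elmin$ when it is one.

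There are three constructions. The first translates circumscribed $\alc$ TBoxes into $\elmin$ without changing the domain, provided that every model has a few elements outside the minimized concepts. The second shows that such TBoxes are as hard as arbitrary ones. It fixes a part of the domain by giving its elements addresses that minimization cannot alter. The third encodes an oracle computation in the size of a smallest model.

Several ingredients are taken from earlier work. Relativizing a TBox to a fresh concept, and forcing the instances of minimized concepts to be atypical, are ideas from \cite{GGOP13,FG14}. That closed or minimized concepts can supply disjunction in $\mathcal{EL}$ is familiar from \cite{BFS11,NOS16,LMN23}; here we have to obtain this effect without priorities or fixed predicates. Minimizing a predicate together with its complement is the usual way to fix it \cite{dKK89,BLW09}, and the use of lexicographically greatest oracle answers goes back to Krentel \cite{Kre88}. Our upper bound is an adaptation of the counting argument in \cite{BLW09}.

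\section{The logic $\alcmin$ and its variants.}

We use the definitions of \cite{GGOP13,FG14}. Concepts of $\alc$ are built from concept names with $\neg$, $\sqcap$ and $\exists r$, and $\top,\bot,\sqcup,\forall r$ are abbreviations. Given typicality operators $\T_1,\dots,\T_k$, an \emph{extended concept} is a Boolean combination of concepts and expressions $\T_i(A)$, where $A$ is a concept name. A knowledge base $\K=(\tbox,\abox)$ has a TBox of inclusions $C\sqsubseteq C'$ and $\T_i(A)\sqsubseteq C'$, with $C,C'$ concepts, and an ABox of assertions $r(a,b)$ and $C_e(a)$, with $C_e$ an extended concept. We write $C\equiv C'$ for a pair of opposite inclusions.

\begin{definition}[Interpretations]
An interpretation $\I$ is a classical interpretation, over a finite or infinite non-empty domain $\Delta^\I$, together with strict partial orders $<_1,\dots,<_k$ on $\Delta^\I$. Each order must be \emph{smooth}: every element of a set $S\subseteq\Delta^\I$ is minimal in $S$ or lies above a minimal element of $S$. The extension of $\T_i(A)$ is the set of $<_i$-minimal elements of $A^\I$.
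\end{definition}

The input of a reasoning task includes finite sets $\mathcal L_{\T_1},\dots,\mathcal L_{\T_k}$ of concept names. We call $\ell=\sum_i|\mathcal L_{\T_i}|$ the \emph{number of minimized concepts}.

\begin{definition}[Minimal models]
Let
\[
\At(\I)=\{(x,i,A)\mid A\in\mathcal L_{\T_i}\text{ and }y<_i x\text{ for some }y\in A^\I\}.
\]
A model $\I$ of $\K$ is \emph{minimal} if no model $\I'$ of $\K$ with the same domain and the same interpretation of individual names satisfies $\At(\I')\subsetneq\At(\I)$.
\end{definition}

In the notation of \cite{FG14}, $\At(\I)$ lists the instances of the concepts $\neg\Box_i\neg A$. An extended concept is \emph{satisfiable} with respect to $\K$ if it is non-empty in some minimal model. \emph{Subsumption} and \emph{instance checking} ask whether an inclusion, respectively an assertion $C_e(a)$, holds in all minimal models.

This is the logic $\alcplus$, and $\alcmin$ is the case $k=1$. In that case we drop the index and regard $\At(\I)$ as a set of pairs $(x,A)$. The fragment $\elmin$ of $\alcmin$ has no negation, and its concepts are built from concept names, $\top$ and $\bot$ with $\sqcap$ and $\exists r$. The definitions apply in the same way to $\alcio$ and $\alcqo$, which add nominals and either inverse roles or qualified number restrictions to $\alc$.

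We need circumscription only in its simplest form, with no priorities and no fixed predicates.

\begin{definition}[Circumscription]
Let $M$ be a finite set of concept names. For an interpretation $\J$, let
\[
\Ab_M(\J)=\{(x,A)\mid A\in M,\ x\in A^\J\}.
\]
A model $\J$ of a classical knowledge base is \emph{$M$-minimal} if no model $\J'$ with the same domain and the same interpretation of individual names satisfies $\Ab_M(\J')\subsetneq\Ab_M(\J)$. An element is \emph{blank} in $\J$ if it belongs to no $A^\J$ with $A\in M$.
\end{definition}

Whenever we build an interpretation in order to compare it with a given one, the individual names keep their values.

\section{Simulating circumscription with one typicality operator.}\label{sec:sim}

Our translation applies to the following instances of circumscription.

\begin{definition}
A \emph{spacious instance} $(\tbox,M,Z,Q)$ consists of an $\alc$ TBox $\tbox$, a set $M$ of concept names occurring in $\tbox$, a name $Z\in M$ and a concept name $Q$, such that
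\begin{itemize}
\item $Q=Z$ or the inclusion $Q\sqsubseteq Z$ belongs to $\tbox$, and
\item every model of $\tbox$ has at least $|M|+4$ blank elements.
\end{itemize}
A \emph{witness} for the instance is an $M$-minimal model $\J$ of $\tbox$ with $Q^\J\neq\emptyset$.
\end{definition}

Fix such an instance. Unfold all abbreviations in $\tbox$, including $\top$ and $\bot$, and let $S$ be the set of its subconcepts. We use the following symbols, which are fresh unless stated otherwise.
\begin{itemize}
\item Concept names $B,B_0,B_1,G$ and a role name $v$. The instances of $B$ will serve as truth values. We put $M^+=M\cup\{B\}$.
\item For each $C\in S$, concept names $P_C,\bar P_C$ and a role name $v_C$. If $C$ is a concept name, then $P_C$ is $C$ itself.
\item For each $A\in M^+$, concept names $N_A$ and $\hat A$.
\end{itemize}
The translation has two versions. In the \emph{separate} version, the names $\hat A$ are pairwise distinct. The \emph{merged} version is defined only for $M=\{Z\}$, and there $\hat Z$ and $\hat B$ are the same name. In both versions $\LT=\{\hat A\mid A\in M^+\}$, so $|\LT|=1$ in the merged one.

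The TBox $\tbox'$ first requires two distinct truth values, and requires all truth values to be blank:
\begin{equation}\label{ax:values}
\begin{gathered}
B_j\sqsubseteq B,\qquad \top\sqsubseteq\exists v.B_j\quad(j=0,1),\\
B_0\sqcap B_1\sqsubseteq\bot,\qquad B\sqcap A\sqsubseteq\bot\quad(A\in M).
\end{gathered}
\end{equation}
Each element chooses a truth value for every $C\in S$:
\begin{equation}\label{ax:choice}
\top\sqsubseteq\exists v_C.B,\qquad \exists v_C.B_1\sqsubseteq P_C,\qquad \exists v_C.B_0\sqsubseteq\bar P_C,\qquad P_C\sqcap\bar P_C\sqsubseteq\bot.
\end{equation}
The choices must respect the compound concepts in $S$ and the inclusions of $\tbox$:
\begin{equation}\label{ax:tbox}
\begin{gathered}
P_{\neg C}\equiv\bar P_C,\qquad P_{C\sqcap C'}\equiv P_C\sqcap P_{C'},\qquad P_{\exists r.C}\equiv\exists r.P_C,\\
P_C\sqsubseteq P_{C'}\quad(C\sqsubseteq C'\in\tbox).
\end{gathered}
\end{equation}
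For each $A\in M^+$, the instances of $A$ are atypical instances of $\hat A$:
\begin{equation}\label{ax:typ}
A\sqsubseteq\hat A,\qquad \T(\hat A)\sqsubseteq N_A,\qquad N_A\sqcap A\sqsubseteq\bot.
\end{equation}
The last inclusions are needed only for instance checking:
\begin{equation}\label{ax:goal}
N_Z\sqsubseteq G,\qquad B\sqsubseteq G,\qquad \bar P_Q\sqsubseteq G.
\end{equation}
Let $\K_0=(\tbox',\emptyset)$ and $\K_1=(\tbox',\{\hat Z(a)\})$. These are $\elmin$ knowledge bases, they can be computed in polynomial time, and $\LT$ is exactly the set of names that occur under $\T$.

A model of $\tbox'$ may contain a third truth value, outside $B_0$ and $B_1$, and use it to evade $\tbox$ altogether. Such models can be minimal. We shall see, however, that they are never minimal when $Q$ is non-empty. For an interpretation $\I$, let
\[
\Fo(\I)=\{(x,\hat A)\mid A\in M^+,\ x\in A^\I\}.
\]
The next three lemmas hold for both versions.

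\begin{lemma}\label{lem:read}
Let $\I$ be a model of $\tbox'$. Then $\Fo(\I)\subseteq\At(\I)$, and $B^\I$ consists of at least two elements, all of them blank. If $|B^\I|=2$, then $\I$ is a model of $\tbox$ and $\bar P_Q^\I=\Delta^\I\setminus Q^\I$.
\end{lemma}

\begin{proof}
By (\ref{ax:typ}), an instance of $A\in M^+$ belongs to $\hat A$ but not to $\T(\hat A)$. It therefore lies above an instance of $\hat A$. The claim on $B^\I$ follows from (\ref{ax:values}). If $|B^\I|=2$, then $B^\I=B_0^\I\cup B_1^\I$, so (\ref{ax:choice}) makes $\bar P_C^\I$ the complement of $P_C^\I$ for every $C\in S$. Induction on $C$, using (\ref{ax:tbox}), gives $P_C^\I=C^\I$. The last line of (\ref{ax:tbox}) then says that $\I\models\tbox$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $\J$ be a model of $\tbox$ with domain $\Delta$, let $d\in\Delta$, and let $e_0,e_1$ be distinct blank elements. There is a model $\I$ of $\tbox'$ with domain $\Delta$ that agrees with $\J$ on the symbols of $\tbox$ and satisfies
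\[
B^\I=\{e_0,e_1\},\qquad d\in\hat Z^\I,\qquad G^\I=\Delta\setminus Q^\J,\qquad \At(\I)=\Fo(\I).
\]
\end{lemma}

\begin{proof}
Interpret $B$ and $G$ as stated, and put $B_j^\I=\{e_j\}$ and $v^\I=\Delta\times\{e_0,e_1\}$. Let $P_C^\I=C^\J$ and $\bar P_C^\I=\Delta\setminus C^\J$. The role $v_C$ links the elements of $C^\J$ to $e_1$ and all other elements to $e_0$. Let $N_A^\I=\Delta\setminus A^\I$. Then (\ref{ax:values})--(\ref{ax:tbox}) hold. So does (\ref{ax:goal}), since $Q^\J\subseteq Z^\J$ and $e_0,e_1\notin Z^\J$.

For each $H\in\LT$ choose a blank element $h_H\notin\{d,e_0,e_1\}$, using different elements for different names. This is possible because $|\LT|\le|M|+1$ and the instance is spacious. Let $U_H$ be the union of the sets $A^\I$ with $A\in M^+$ and $\hat A=H$. Put $H^\I=U_H\cup\{h_H\}$, and add $d$ to this set if $H=\hat Z$. The order consists of the pairs $h_H<x$ with $H\in\LT$ and $x\in U_H$.

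No element $h_H$ belongs to a set $U_{H'}$. Hence no element has both a predecessor and a successor, and $<$ is irreflexive, transitive and smooth. Moreover, $H$ is the only name in $\LT$ whose extension contains $h_H$. It follows that
\[
\At(\I)=\{(x,H)\mid H\in\LT,\ x\in U_H\}=\Fo(\I).
\]
Finally, every instance of $A\in M^+$ lies above $h_{\hat A}\in\hat A^\I$, so (\ref{ax:typ}) holds.
\end{proof}

\begin{lemma}\label{lem:collapse}
Let $\I$ be a model of $\tbox'$ with $|B^\I|\ge3$, and suppose that $(d,\hat Z)\in\At(\I)$ and $d\notin B^\I$. Then $\tbox'$ has a model $\I'$ with the same domain such that $d\in\hat Z^{\I'}$ and $\At(\I')\subsetneq\At(\I)$.
\end{lemma}

\begin{proof}
Let $\Delta=\Delta^\I$. Choose distinct $e_0,e_1,e_2\in B^\I$ and, by smoothness, a minimal element $h$ of $\Delta$. Since $d,e_0,e_1,e_2$ all have predecessors in $\I$, none of them is $h$.

In $\I'$, interpret $B$ as $\{e_0,e_1,e_2\}$, $B_0$ as $\{e_0\}$ and $B_1$ as $\{e_1\}$. Interpret $v$ as $\Delta\times\{e_0,e_1\}$ and each $v_C$ as $\Delta\times\{e_2\}$. The roles of $\tbox$ and all names $P_C,\bar P_C$ are empty; in particular, so are the names in $M$. Each $N_A$ is the complement of $A$, and $G$ is $\Delta$. Put $h,e_0,e_1,e_2$ into $\hat B$ and $d$ into $\hat Z$, and put nothing else into the names of $\LT$. The order consists of the three pairs $h<e_j$.

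The inclusions (\ref{ax:values}) and (\ref{ax:goal}) are immediate. Those in (\ref{ax:choice}) hold because $e_2$ is in $B$ but in neither $B_0$ nor $B_1$. In (\ref{ax:tbox}) all sides are empty. For $A\in M$, (\ref{ax:typ}) holds because $A$ is empty and $N_A$ is $\Delta$. For $A=B$, it holds because every $e_j$ lies above $h$. Finally, $\At(\I')=\{e_0,e_1,e_2\}\times\{\hat B\}$. This set is contained in $\At(\I)$ by Lemma~\ref{lem:read}, and it does not contain $(d,\hat Z)$.
\end{proof}

We can now relate witnesses to minimal models.

\begin{lemma}\label{lem:transfer}
Consider the following statements:
\begin{itemize}
\item[(a)] $Q$ is satisfiable with respect to $\K_0$;
\item[(b)] $G(a)$ fails in some minimal model of $\K_1$.
\end{itemize}
In both versions, each of (a) and (b) implies that the instance has a witness. Conversely, (a) and (b) hold in the separate version if there is a witness, and in the merged version if there is a witness $\J$ with $|Z^\J|=1$.
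\end{lemma}

\begin{proof}
If (a) holds, let $\I$ be a minimal model of $\K_0$ with an element $d\in Q^\I$. Then $d\in Z^\I$, because $Q=Z$ or (\ref{ax:tbox}) contains $Q\sqsubseteq Z$. Lemma~\ref{lem:read} gives $(d,\hat Z)\in\At(\I)$ and $d\notin B^\I$. If (b) holds, let $\I$ be a minimal model of $\K_1$ with $d=a^\I\notin G^\I$. By (\ref{ax:goal}), $d$ is in neither $B$ nor $N_Z$. Since $d\in\hat Z^\I$, (\ref{ax:typ}) gives $(d,\hat Z)\in\At(\I)$ again.

In either case, a model of $\tbox'$ over $\Delta^\I$ in which $d$ belongs to $\hat Z$ also satisfies the relevant ABox. Lemma~\ref{lem:collapse} and the minimality of $\I$ therefore imply $|B^\I|=2$. By Lemma~\ref{lem:read}, $\I$ is a model of $\tbox$. We have $d\in Q^\I$; in case (b) this is because $d\notin\bar P_Q^\I$ by (\ref{ax:goal}).

Suppose that a model $\J$ of $\tbox$ over $\Delta^\I$ satisfies $\Ab_M(\J)\subsetneq\Ab_M(\I)$. The two elements of $B^\I$ are blank in $\I$, and hence in $\J$. Apply Lemma~\ref{lem:expand} to $\J$, $d$ and these two elements, and call the result $\I'$. Then
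\[
\At(\I')=\Fo(\I')\subsetneq\Fo(\I)\subseteq\At(\I).
\]
The middle inclusion is strict since $A\mapsto\hat A$ is injective on $M$ and the instances of $B$ are blank. This contradicts the minimality of $\I$. Thus $\I$, without its order, is a witness.

Conversely, let $\J$ be a witness and $d\in Q^\J$. Apply Lemma~\ref{lem:expand} with any two blank elements, and put $a^\I=d$. The result $\I$ is a model of $\K_0$ and $\K_1$ with $d\in Q^\I\setminus G^\I$. To obtain (a) and (b), it suffices to rule out a model $\I'$ of $\tbox'$ over the same domain with $\At(\I')\subsetneq\At(\I)$. Such a model would satisfy
\[
\Fo(\I')\subseteq\At(\I')\subsetneq\At(\I)=\Fo(\I).
\]

In the separate version, this gives $B^{\I'}\subseteq B^\I$, and so $B^{\I'}=B^\I$ by Lemma~\ref{lem:read}. Hence $\I'$ is a model of $\tbox$ with $\Ab_M(\I')\subsetneq\Ab_M(\J)$, a contradiction.

In the merged version with $|Z^\J|=1$, the set $\Fo(\I)$ has three members. Thus $|B^{\I'}\cup Z^{\I'}|\le2$. By Lemma~\ref{lem:read}, $|B^{\I'}|=2$, $Z^{\I'}=\emptyset$ and $\I'\models\tbox$. This again contradicts the $M$-minimality of $\J$.
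\end{proof}

\section{Complexity of reasoning in $\alcmin$ and $\elmin$.}

We rely on the following published results. Here and below, $n$ is the size of the input, and hardness refers to polynomial-time many-one reductions.
\begin{itemize}
\item[(F1)] Given an $\alc$ TBox $\tbox_0$, a set $M_0$ of concept names and a concept $C_0$, it is $\nexpnp$-hard to decide whether $C_0$ is non-empty in some $M_0$-minimal model of $\tbox_0$ \cite{BLW09}.
\item[(F2)] There is a polynomial $p$ such that, in $\alc$, $\alcio$ and $\alcqo$, a concept that is non-empty in an $M$-minimal model of a knowledge base is non-empty in one with at most $2^{p(n)}$ elements \cite{BLW09}.
\item[(F3)] Over each of these three DLs, and for any number of typicality operators, each reasoning task reduces in polynomial time to the same task over the $M$-minimal models of a classical knowledge base in that DL, with $|M|=\ell$. In particular, concept satisfiability is in $\nexpnp$ and the other two tasks are in co-$\nexpnp$ \cite{FG14}.
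\item[(F4)] $\npnexp=\pnexp$ \cite{Hem89}.
\item[(F5)] It is $\nexp$-complete to decide whether a graph is 3-colourable, if its vertices are bit strings and its adjacency relation is given by a Boolean circuit \cite{PY86}.
\end{itemize}

\subsection{Upper Bound.}

The general upper bound is (F3). For few minimized concepts it can be lowered, by the argument used in \cite{BLW09} for a constant number of predicates.

\begin{theorem}\label{thm:upper}
Fix a constant $c$. Over $\alc$, $\alcio$ and $\alcqo$, with any number of typicality operators, the three reasoning tasks are in $\pnexp$ on inputs with $\ell\le c\log_2 n$.
\end{theorem}

\begin{proof}
Apply (F3). An inclusion $C\sqsubseteq C'$ follows iff $C\sqcap\neg C'$ is unsatisfiable. An assertion $C(a)$ follows iff $A\sqcap\neg C$ is unsatisfiable after a fresh name $A$ is added to $M$ and $A(a)$ to the ABox \cite{BLW09}. Since $\pnexp$ is closed under complement, it suffices to decide whether a concept $C$ is non-empty in an $M$-minimal model, where $2^{|M|}$ is polynomial in $n$.

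The \emph{profile} of a finite interpretation records which individual names of the input coincide and which names in $M$ they satisfy. For each $M'\subseteq M$, it also records in binary how many other elements satisfy exactly the names in $M'$ among those in $M$. A profile determines the domain, the named elements and the extensions of the names in $M$ up to isomorphism. Hence the $M$-minimality of a model depends only on its profile.

By (F2), we may guess a profile of polynomial size. We ask whether some model with this profile makes $C$ non-empty. We also ask whether some model with the domain and named elements given by the profile has a strictly smaller set $\Ab_M$ than the one the profile describes. Both questions are in $\nexp$, since each asks for an interpretation of exponential size. We accept if the answers are yes and no, respectively. This is an $\npnexp$ algorithm, and (F4) applies.
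\end{proof}

\subsection{Lower Bound.}

We reduce the problem in (F1) to the existence of a witness for a spacious instance. To create blank elements, we confine $\tbox_0$ to a fresh concept name $D$. Let $C^*$ be obtained from $C$ by recursively replacing $\exists r.C'$ with $\exists r.(D\sqcap C'^*)$. Relativization alone is not correct, since $D$ can shrink.

\begin{example}
Let $\tbox_0=\{\top\sqsubseteq A\}$, $M_0=\{A\}$ and $C_0=Y\sqcap\exists r.\neg Y$. Every model of $\tbox_0$ is $M_0$-minimal, so $C_0$ is non-empty in one of them. If we only require that $D$ is non-empty and contained in $A$, minimization leaves one element in $D$. Then $D\sqcap C_0^*$ is empty.
\end{example}

To prevent this, we number the elements of $D$ and let each of them, except the last, require the next one. A tuple $\vec X=(X_1,\dots,X_t)$ of concept names assigns a $t$-bit \emph{value} to every element, with $X_1$ as the least significant bit. For a tuple $\vec Y$ of the same length, $\cp_r(\vec X,\vec Y)$ stands for the inclusions
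\[
X_i\sqsubseteq\forall r.Y_i,\qquad \neg X_i\sqsubseteq\forall r.\neg Y_i\qquad(1\le i\le t).
\]
We obtain $\inc_r(\vec X)$ from $\cp_r(\vec X,\vec X)$ by replacing $X_i$, on the left-hand sides, with the exclusive or of $X_i$ and $X_1\sqcap\dots\sqcap X_{i-1}$. It says that the value increases by one modulo $2^t$ along each $r$-edge.

Let $(\tbox_0,M_0,C_0)$ be given, and let $t=p(n)$ be as in (F2). Take fresh names $\mathcal F=\{X_1,\dots,X_t,L\}$ and a fresh name $Y'$ for each $Y\in\mathcal F$. Put
\[
M=M_0\cup\{D\}\cup\mathcal F\cup\{Y'\mid Y\in\mathcal F\}.
\]
With further fresh concept names $Q,E_1,\dots,E_{|M|+4}$ and fresh roles $s,u$, let $\tbox$ consist of
\begin{gather}
D\sqcap C^*\sqsubseteq C'^*\quad(C\sqsubseteq C'\in\tbox_0),\qquad Q\equiv D\sqcap C_0^*,\qquad Q\sqsubseteq D,\label{ad:rel}\\
A\sqsubseteq D\quad(A\in M),\qquad Y'\equiv D\sqcap\neg Y\quad(Y\in\mathcal F),\label{ad:bits}\\
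\top\sqsubseteq\exists u.(D\sqcap\neg X_1\sqcap\dots\sqcap\neg X_t),\qquad D\sqcap\neg L\sqsubseteq\exists s.D,\qquad\inc_s(\vec X),\label{ad:chain}\\
\top\sqsubseteq\exists u.(E_j\sqcap\neg D)\quad(\text{all }j),\qquad E_i\sqcap E_j\sqsubseteq\bot\quad(i\neq j).\label{ad:blank}
\end{gather}
Elements outside $D$ are blank by (\ref{ad:bits}), and there are at least $|M|+4$ of them by (\ref{ad:blank}). So $(\tbox,M,D,Q)$ is a spacious instance, and it is computable in polynomial time.

\begin{lemma}\label{lem:address}
The instance $(\tbox,M,D,Q)$ has a witness iff $C_0$ is non-empty in some $M_0$-minimal model of $\tbox_0$.
\end{lemma}

\begin{proof}
For a model $\J$ of $\tbox$, write $\J|_D$ for its restriction to $D^\J$, which is non-empty by (\ref{ad:chain}). Induction on $C$ shows that $C^{\J|_D}=(D\sqcap C^*)^\J$. By (\ref{ad:rel}), $\J|_D$ is therefore a model of $\tbox_0$ in which $C_0$ has extension $Q^\J$.

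$(\Rightarrow)$ Let $\J$ be a witness. Suppose that a model $\J_0$ of $\tbox_0$ with domain $D^\J$ satisfies $\Ab_{M_0}(\J_0)\subsetneq\Ab_{M_0}(\J|_D)$. Change $\J$ by interpreting the symbols of $\tbox_0$, $M_0$ and $C_0$ as in $\J_0$, and $Q$ as $C_0^{\J_0}$. This yields a model of $\tbox$ with a strictly smaller set $\Ab_M$, which is impossible. Hence $\J|_D$ is $M_0$-minimal.

$(\Leftarrow)$ By (F2), there is an $M_0$-minimal model $\J_0$ of $\tbox_0$ with $C_0^{\J_0}\neq\emptyset$ and domain $\{0,\dots,m-1\}$, where $m\le2^t$. Extend it to $\J$ as follows. The old elements form $D^\J$, and element $i$ has $\vec X$-value $i$. Let $L^\J=\{m-1\}$ and $s^\J=\{(i,i+1)\mid i<m-1\}$. For each $j$, add one element that belongs to $E_j$ and to no other concept name. Let $u$ be the full relation, and interpret $Q$ and the names $Y'$ by their definitions. Then $\J\models\tbox$ and $Q^\J\neq\emptyset$.

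Let $\J'$ be a model of $\tbox$ over the same domain with $\Ab_M(\J')\subseteq\Ab_M(\J)$. In particular, $D^{\J'}\subseteq D^\J$. Consider $x\in D^{\J'}$ and $Y\in\mathcal F$. If $x\in Y^{\J'}$, then $x\in Y^\J$. Otherwise $x\in(Y')^{\J'}\subseteq(Y')^\J$, so $x\notin Y^\J$. Thus every element of $D^{\J'}$ has the same $\vec X$-value, and the same membership in $L$, as in $\J$.

By (\ref{ad:chain}), $D^{\J'}$ contains an element of value $0$, which must be $0$. If it contains $i<m-1$, then $i\notin L^{\J'}$. So it also contains an element of value $i+1$, which must be $i+1$. It follows that $D^{\J'}=D^\J$, and that $\J'$ and $\J$ agree on $M\setminus M_0$. Now $\J'|_D$ is a model of $\tbox_0$ with the same domain as $\J_0$. The $M_0$-minimality of $\J_0$ implies that $\J'$ and $\J$ agree on $M_0$ too. Hence $\J$ is a witness.
\end{proof}

\begin{theorem}\label{thm:hard}
In $\elmin$, concept satisfiability is $\nexpnp$-hard, and subsumption and instance checking are co-$\nexpnp$-hard.
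\end{theorem}

\begin{proof}
Apply the separate version of the translation to $(\tbox,M,D,Q)$. By Lemmas~\ref{lem:address} and~\ref{lem:transfer}, $(\tbox_0,M_0,C_0)$ is a positive instance of (F1) iff $Q$ is satisfiable with respect to $\K_0$, that is, iff $Q\sqsubseteq\bot$ does not follow from $\K_0$. By the same lemmas, it is positive iff $G(a)$ does not follow from $\K_1$.
\end{proof}

\subsection{Lower Bound for One Minimized Concept.}

With one minimized concept there is no room for addresses. Instead we use the fact that only models over the same domain are compared. We build a TBox whose smallest models must make $Z$ non-empty exactly when a given oracle computation accepts.

Fix a deterministic machine with an oracle $O\in\nexp$, and an input $w$. We may assume that, whatever answers it receives, the machine halts in polynomial time after exactly $q-1$ queries, where $q\ge1$ is polynomial in $|w|$. Write a number $b<2^q$ with $q$ binary digits, the most significant first, and run the machine with the first $q-1$ digits as the oracle answers. Call $b$ \emph{feasible} if every query answered by $1$ belongs to $O$ and, in case $b$ is odd, the run accepts.

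The true answers, followed by $1$ for acceptance or $0$ for rejection, form a feasible number $b^*$. It is the greatest feasible number. Indeed, a greater number has a $1$ at the first position where it differs from $b^*$. Up to that position the two runs coincide, so this digit affirms a query outside $O$ or claims acceptance of a rejecting run. Note that $w$ is accepted iff $b^*$ is odd.

The set of pairs $(w,b)$ with $b$ feasible is in $\nexp$. By (F5), we can compute from $(w,b)$, in polynomial time, a circuit for a graph $\Gamma_b$ that is 3-colourable iff $b$ is feasible. After adding isolated vertices, all the graphs $\Gamma_b$ have vertex set $\{0,\dots,2^m-1\}$, with $m\ge1$ polynomial in $|w|$. Adjacency of $x$ and $y$ in $\Gamma_b$ is decidable in polynomial time from $w,b,x,y$. So from $w$ alone we can compute, in polynomial time, a circuit that decides it on input $(b,x,y)$.

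We use tuples of concept names $\vec W,\vec V$ of length $q$ and $\vec X,\vec Y$ of length $m$, and write their values as $b,i,x,y$. The value $i$ distinguishes $2^q$ copies of $\Gamma_b$. Using one concept name and one defining equivalence for each gate of a circuit, we define names $\mathsf{Adj}$ and $\mathsf{Gt}$. The first holds at an element iff $x$ and $y$ are adjacent in $\Gamma_b$, and the second iff $i>b$. The TBox $\tbox_w$ contains these definitions, inclusions making $\Test$, $\Node$ and $\Filler$ pairwise disjoint, and the following, where juxtaposition denotes concatenation of tuples:
\begin{gather}
\top\sqsubseteq\exists u.\Test,\qquad \Test\sqsubseteq\exists s.\Test,\qquad \cp_s(\vec W,\vec W),\qquad\inc_s(\vec V\vec X\vec Y),\label{w:tests}\\
\Test\sqsubseteq\exists r_1.\Node\sqcap\exists r_2.\Node,\qquad\cp_{r_1}(\vec V\vec X,\vec V\vec X),\qquad\cp_{r_2}(\vec V\vec Y,\vec V\vec X),\label{w:nodes}\\
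\Node\sqsubseteq K_1\sqcup K_2\sqcup K_3,\qquad \Test\sqcap\mathsf{Adj}\sqcap\exists r_1.K_j\sqcap\exists r_2.K_j\sqsubseteq\bot\quad(j=1,2,3),\label{w:col}\\
\Test\sqcap\mathsf{Gt}\sqsubseteq\exists r_3.\Filler,\qquad\cp_{r_3}(\vec V,\vec V),\label{w:fill}\\
\Test\sqcap W_1\sqsubseteq\exists u.Z,\qquad Z\sqsubseteq\Node.\label{w:z}
\end{gather}
A greater value of $b$ needs fewer fillers, but an infeasible value needs an additional node in every copy. To make this precise, let
\[
\nu=2^{q+2m}+2^{q+m},\qquad \sigma(b)=\nu+2^q-1-b.
\]

\begin{lemma}\label{lem:size}
Every model of $\tbox_w$ has at least $2^{q+2m}$ tests and at least $\sigma(b^*)$ elements. If it has exactly $\sigma(b^*)$ elements, then every test has $\vec W$-value $b^*$.
\end{lemma}

\begin{proof}
By (\ref{w:tests}) there is a test. Take any test, and let $b$ be its $\vec W$-value. Following $s$, we find a test with values $(b,i,x,y)$ for every triple $(i,x,y)$. By (\ref{w:nodes}), there is a node with $\vec V$-value $i$ and $\vec X$-value $x$ for every pair $(i,x)$. By (\ref{w:fill}), there is a filler with $\vec V$-value $i$ for every $i$ with $b<i<2^q$. These are $\sigma(b)$ distinct elements.

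Suppose that, for some $i$, exactly $2^m$ nodes have $\vec V$-value $i$. Then there is exactly one such node $d_x$ for each vertex $x$. Colour $x$ with some $j$ such that $d_x$ belongs to $K_j$. If $x$ and $y$ are adjacent in $\Gamma_b$, a test with values $(b,i,x,y)$ has $d_x$ as an $r_1$-successor and $d_y$ as an $r_2$-successor. By (\ref{w:col}), their colours differ. Thus $b$ is feasible.

Consequently, if $b$ is infeasible, each of the $2^q$ copies has at least $2^m+1$ nodes, and the model has at least $\nu+2^q>\sigma(b^*)$ elements. If $b$ is feasible, then $\sigma(b)\ge\sigma(b^*)$, with equality only for $b=b^*$.
\end{proof}

\begin{lemma}\label{lem:build}
Every set with at least $\sigma(b^*)$ elements is the domain of a model of $\tbox_w$ in which $Z$ has exactly one instance if $b^*$ is odd, and none if $b^*$ is even.
\end{lemma}

\begin{proof}
Use one test with values $(b^*,i,x,y)$ for each $(i,x,y)$, one node for each $(i,x)$, and one filler for each $i$ with $b^*<i<2^q$. Any remaining elements belong to none of the three classes. Unspecified bits are $0$, and the gate names are interpreted by their definitions. Colour the nodes of every copy by a proper 3-colouring of $\Gamma_{b^*}$.

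The role $s$ links the tests cyclically, as $\inc_s$ prescribes. The test for $(i,x,y)$ has an $r_1$-edge to the node $(i,x)$, an $r_2$-edge to the node $(i,y)$ and, if $i>b^*$, an $r_3$-edge to the filler $i$. The role $u$ is the full relation. Put one node into $Z$ if $b^*$ is odd, and leave $Z$ empty otherwise. Then (\ref{w:tests})--(\ref{w:z}) hold.
\end{proof}

\begin{theorem}\label{thm:one}
In $\elmin$ with $|\LT|=1$, concept satisfiability, subsumption and instance checking are $\pnexp$-hard.
\end{theorem}

\begin{proof}
Every model of $\tbox_w$ has at least $2^{q+2m}\ge8$ tests, and none of them belongs to $Z$. So $(\tbox_w,\{Z\},Z,Z)$ is a spacious instance.

Suppose that $w$ is accepted, so that $b^*$ is odd. Lemma~\ref{lem:build} gives a model $\J$ with exactly $\sigma(b^*)$ elements and $|Z^\J|=1$. By Lemma~\ref{lem:size}, every model over this domain has a test with the odd $\vec W$-value $b^*$, and hence has an instance of $Z$ by (\ref{w:z}). Thus $\J$ is a witness.

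Suppose that $w$ is rejected. By Lemmas~\ref{lem:size} and~\ref{lem:build}, the domain of any model also carries a model in which $Z$ is empty. So there is no witness.

Now apply the merged version of the translation. By Lemma~\ref{lem:transfer}, $w$ is accepted iff $Z$ is satisfiable with respect to $\K_0$, iff $Z\sqsubseteq\bot$ does not follow from $\K_0$, iff $G(a)$ does not follow from $\K_1$. Since $\pnexp$ is closed under complement, all three tasks are hard.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:hard} and~\ref{thm:one}, together with (F3), give our main result.

\begin{corollary}\label{cor:main}
Let the underlying DL be $\elb$, $\alc$, $\alcio$ or $\alcqo$, with general TBoxes and any number $k\ge1$ of typicality operators.
\begin{enumerate}
\item Concept satisfiability is $\nexpnp$-complete. Subsumption and instance checking are co-$\nexpnp$-complete.
\item For every constant $c\ge1$, the three tasks are $\pnexp$-complete on inputs with at most $c$ minimized concepts, and also on inputs with at most $c\log_2 n$ minimized concepts.
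\end{enumerate}
The lower bounds hold with one operator and with $\LT$ equal to the set of names that occur under it. The ABox can be taken empty for satisfiability and subsumption, and to be a single atomic assertion for instance checking.
\end{corollary}

\begin{remark}
The lower bounds need $\bot$ if, as in our reductions, $\LT$ contains all names under $\T$. Without $\bot$, every domain carries a model with full extensions and an empty order. The minimal models are then those with $\At(\I)=\emptyset$, and in them $\T(A)$ coincides with $A$. Reasoning thus reduces to classical $\mathcal{EL}$, which is polynomial \cite{BBL05}.
\end{remark}

\section{Conclusions}

We have determined the complexity of $\alcmin$, which was left open in \cite{FG14}. Its $\nexpnp$ and co-$\nexpnp$ upper bounds are tight, and they are already tight for $\elmin$. In particular, the additional operators of $\alcplus$ do not increase the worst-case complexity. A logarithmic bound on the number of minimized concepts brings reasoning down to $\pnexp$, and no smaller positive bound brings it down further.

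The two lower bounds depend on the semantics in different ways. Theorem~\ref{thm:hard} remains true if only infinite domains are admitted: one can add infinitely many blank elements in the proof of Lemma~\ref{lem:address}, and Section~\ref{sec:sim} never changes the domain. The proof of Theorem~\ref{thm:one}, in contrast, uses a finite domain of a specific size, and we have not determined the complexity for one minimized concept over infinite domains. Our reductions also use cyclic TBoxes and an unbounded number of role names. The effect of restricting either is left for future work.

\end{document}
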